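\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\te}{\tilde{\varepsilon}}
\newcommand{\he}{\hat{\varepsilon}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathcal{P}}{\longrightarrow}}

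\title{Estimating nuisance parameters amounts to conditioning:\\ a limit theorem for all goodness-of-fit statistics of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodness-of-fit statistics are computed from residuals, but their limit laws are easiest to find for the true errors. The usual passage from one to the other requires smoothness, envelope or entropy conditions on the statistic. We show that none of them is needed. Consider any statistic that is a sum of measurable terms, each involving a bounded number of observations, and suppose that at the true errors it converges in law jointly with the score. At the maximum likelihood residuals it then converges to the conditional law of that limit given that the score is zero. The terms may change with the sample size and need no moments, and the limit may be of any type. The result has a version for inefficient estimators and holds under local alternatives. It covers smooth estimating equations, convex $M$-estimators of regression, and maximum likelihood for exponential power errors with shape $\lambda\geq1$. For non-smooth estimators a bounded number of residuals, such as the zero residual left by the median, must first be redrawn. Applications include Rao's score test under differentiability in quadratic mean alone, degenerate $U$-statistics with any square-integrable kernel, and Pearson's statistic with any growing number of equiprobable cells.
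\end{abstract}

\section{Introduction}

A null hypothesis such as normality or Laplacity leaves some parameters unspecified. They have to be estimated, and this usually changes the limit law of the test statistic. The standard way to find the change is to expand the statistic in the parameter and to control the remainder uniformly near the true value. This can be delicate even for simple tests. Desgagn\'e, Lafaye de Micheaux and Ouimet (2023) built score tests for the exponential power distributions $\mathrm{EPD}_\lambda$ from the averages of $|y|^\lambda\mathrm{sign}(y)$ and $|y|^\lambda\log|y|$ over the residuals. In the Laplace case, $\lambda=1$, their expansion contains the terms $\log|X_i-\mu|$, whose envelope in $\mu$ is infinite. A separate law of large numbers was developed to handle them (Lafaye de Micheaux and Ouimet, 2018).

The general theory also restricts how the statistic depends on the parameter. This is so for empirical distribution functions (Durbin, 1973), asymptotically normal statistics (Pierce, 1982; Randles, 1982) and degenerate $U$-statistics (de Wet and Randles, 1987). Van der Vaart and Wellner (2007) need a Donsker class, an entropy bound or an integrated Lipschitz condition on local envelopes. The recent theorem of Desgagn\'e, Genest and Ouimet (2025) assumes a dominated derivative, which excludes the Laplace test, and leaves degenerate kernels aside. One can avoid such conditions by altering the procedure: discretizing the estimator (Le Cam and Yang, 2000), splitting the sample, or adding noise to the likelihood (Barber and Janson, 2022). The tests used in practice are not altered in these ways.

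In this paper we find the effect of the usual estimators on every statistic of bounded order, meaning every sum of terms that each involve at most $m$ observations. Let $Q_n$ be such a statistic, let $\e$ be the vector of errors, let $\te$ be the vector of maximum likelihood residuals, and let $\Delta_n$ be the normalized score. Our main result reads
\begin{equation}\label{eq:main}
(Q_n(\e),\Delta_n)\toD(Q,\Delta)\qquad\Longrightarrow\qquad Q_n(\te)\toD\LL(Q\mid\Delta=0).
\end{equation}

Four features of this statement should be noted. First, nothing else is assumed of $Q_n$. Its terms may be singular, nowhere continuous, without moments, and different for each $n$. Second, the conditioning event has probability zero, and the existence of a continuous version of the conditional law is part of the conclusion. Third, \eqref{eq:main} does not come from a stochastic expansion. It also applies when $Q_n$ responds to changes in the data that are far smaller than the estimation error, so that $Q_n(\te)$ cannot be approximated in terms of $Q_n(\e)$. Fourth, non-smooth estimators such as regression quantiles are covered. They create exact relations among a few residuals, which a singular statistic can detect. We show that redrawing at most $d$ residuals, where $d$ is the number of parameters, removes every effect of this kind.

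The proof has two parts. We first show that if an arbitrarily small fixed fraction of the residuals is redrawn, the whole vector is close in total variation to an explicit tilt of independent errors. We then show that a statistic of bounded order cannot notice this operation. Several ingredients have a history. The use of a proper fraction of the sample to study a sum conditioned on another sum goes back to Le Cam (1958) and Holst (1981); see Diaconis and Freedman (1988) for total variation results. Lockhart (2012) showed that, in exponential families, conditioning on the sufficient statistic does not change the limit laws of classical tests of fit. For smooth, asymptotically normal statistics, \eqref{eq:main} reduces to the variance formula of Pierce (1982). Our local limit theorem combines the method of admissible shifts (Davydov, Lifshits and Smorodina, 1998) with a Jacobian weight of the kind found in density formulas for $M$-estimators (Skovgaard, 1990); density expansions for regression quantiles are given by Portnoy (2012). The second part uses symmetrization and hypercontractivity as in decoupling theory (de la Pe\~na and Gin\'e, 1999).

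Section~2 introduces the models, estimators and statistics. Section~3 gives the limit theorem under the null hypothesis and under local alternatives, and lists estimators to which it applies. Section~4 contains three applications, and Section~5 concludes. The proofs are in the Appendix.

\section{Background and preliminaries}

\subsection{Models and residuals}

Let $\e=(\e_1,\dots,\e_n)$ be i.i.d.\ with law $P$ on a Borel subset $E$ of a Euclidean space. For $\vartheta$ near $0\in\R^l$, let $g_\vartheta$ be a bijection of $E$, with $g_\vartheta(e)$ and $g_\vartheta^{-1}(e)$ jointly measurable. We assume that $g_0$ is the identity, that $g_\vartheta(e)\to e$ as $\vartheta\to0$, and that the law $P_\vartheta$ of $g_\vartheta(\e_1)$ is differentiable in quadratic mean at $0$, with score $\dot\ell$.

An array of matrices $(C_{ni})_{i\le n}$ is a \emph{Noether array} if $\sum_i|C_{ni}|^2=O(1)$ and $\max_i|C_{ni}|\to0$. Fix such an array of $l\times d$ matrices. At the local parameter $t\in\R^d$ the observations are $g_{C_{ni}t}(\e_i)$. The true value is $t=0$. An estimator is a measurable map $T_n:E^n\to\R^d$. We also write $T_n$ for $T_n(\e)$, and define the \emph{residuals} by
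\[
\he_i=g^{-1}_{C_{ni}T_n}(\e_i),\qquad i=1,\dots,n.
\]

\begin{example}[Parametric families]\label{ex:iid}
Let $F_\theta$ be continuous distribution functions, strictly increasing on a common open interval that carries them, and differentiable in quadratic mean at $\theta_0$. Take $g_\vartheta=F^{-1}_{\theta_0+\vartheta}\circ F_{\theta_0}$, $C_{ni}=n^{-1/2}I_d$ and $T_n=\sqrt n(\hat\theta-\theta_0)$. Then $F_{\theta_0}(\he_i)$ is the usual transformed observation $F_{\hat\theta}(X_i)$.
\end{example}

\begin{example}[Regression and scale]\label{ex:reg}
Let $X_i=x_i^\top\beta+\sigma\e_i$. The $x_i\in\R^p$ are bounded, have first coordinate $1$, and satisfy $n^{-1}\sum_ix_ix_i^\top\to\Omega$, a positive definite matrix. The errors have an absolutely continuous density $f$ with $\int(1+x^2)f'^2/f<\infty$. We consider equivariant estimators and take $(\beta,\sigma)=(0,1)$. Set $g_{(a,b)}(e)=a+(1+b)e$, $C_{ni}=n^{-1/2}\mathrm{diag}(x_i^\top,1)$ and $T_n=\sqrt n(\hat\beta,\hat\sigma-1)$. Then $\he_i=(X_i-x_i^\top\hat\beta)/\hat\sigma$. If $\sigma$ is known, the last coordinate is dropped. The model $\mathrm{EPD}_\lambda(\mu,\sigma)$ is the case $p=1$, $f(x)\propto\exp(-|x|^\lambda/\lambda)$.
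\end{example}

\subsection{The class of estimators}

Let $(D_{ni})$ be a Noether array of matrices with $d$ rows, and let $\psi$ be a centred vector function in $L^2(P)$. The score and the linear part of the estimator are
\[
\Delta_n=\sum_{i=1}^nC_{ni}^\top\dot\ell(\e_i),\qquad \Lambda_n=\sum_{i=1}^nD_{ni}\psi(\e_i),\qquad Z_n=(\Delta_n,\Lambda_n)=\sum_{i=1}^nz_{ni}(\e_i).
\]
We assume that $\Cov(Z_n)$ converges to a possibly singular matrix $\Sigma$. Then $Z_n\toD Z=(\Delta,\Lambda)\sim\NN(0,\Sigma)$. Write $\II=\Cov(\Delta)$ and $V=\Cov(\Lambda)$, and let $\mathcal Z$ be the support of $Z$.

A \emph{$\delta$-subset} of $\{1,\dots,n\}$ contains each index with probability $\delta$, independently of the other indices and of all other variables. For a set $S$ and $u\in\R^d$, let $Y^{S,u}$ be the sample with entries $g_{C_{ni}u}(\e_i)$ for $i\in S$ and $\e_i$ for $i\notin S$. Thus the parameter is moved by $u$ for the observations in $S$ only.

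We attach to the estimator a set $J_n$ of at most $d$ indices, often empty. Given $\e=y$, it equals $J$ with a probability $w_J(y)$. Put
\[
W(B,y)=\sum_{J\subset B}\delta^{-|J|}w_J(y)\le\delta^{-d},
\]
so that $W=1$ when $J_n=\emptyset$.

\begin{definition}\label{def:resp}
The pair $(T_n,J_n)$ is \emph{responsive} if the following holds for each $\delta\in(0,1)$. With $B$ a $\delta$-subset, the map $\tau(u)=T_n(Y^{B,u})$ is Lipschitz on $\{|u|\le2\}$ with probability tending to one, and
\begin{gather}
\sup_{|u|\le2}|\tau(u)-\Lambda_n-\delta u|\toP0,\tag{R1}\\
\int_{|u|\le2}\big(|\det D\tau(u)|-\delta^dW(B,Y^{B,u})\big)_+\,\rd u\toP0.\tag{R2}
\end{gather}
We use the same term if $T_n$ agrees with such an estimator with probability tending to one. The \emph{completed residuals} $\te$ are obtained from $\he$ by replacing the entries indexed by $J_n$ with independent draws from $P$.
\end{definition}

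Condition (R1) says that moving a fraction $\delta$ of the data by $u$ moves the estimator by about $\delta u$. Condition (R2) is a one-sided version of this for the Jacobian. Neither involves the test statistic, and both are verified in Theorem~\ref{thm:est}. Condition (R1) forces $\Cov(\Lambda,\Delta)=I_d$ (Section~\ref{sec:tools}), so $\II$ and $V$ are invertible. The estimator is \emph{efficient} if $\Lambda=\II^{-1}\Delta$.

\subsection{Other definitions and notation}

\begin{definition}
A statistic $Q_n$ on $E^n$ has \emph{order at most $m$} if $Q_n(e)=\sum_{|S|\le m}Q_{n,S}(e_S)$ for some finite measurable functions $Q_{n,S}$, where $e_S=(e_i)_{i\in S}$. A sequence of statistics has \emph{bounded order} if one $m$ serves for all $n$.
\end{definition}

Weighted sums, $U$- and $V$-statistics, and polynomials of fixed degree in them have bounded order. Examples are the statistics of Pearson, Neyman, Cram\'er--von Mises and Anderson--Darling.

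\medskip\noindent\textbf{Notation.} We write $Ph=\int h\,\rd P$, $\LL(\cdot)$ for a law, and $\toD$ and $\toP$ for convergence in distribution and in probability. For a vector $\xi\in E^n$, the vector $\xi^\delta$ is obtained by replacing the entries in a $\delta$-subset with new independent draws from $P$. Throughout, $B$ is a $\delta$-subset, $A$ is its complement and $q=1-\delta$. The sums $Z_S,\Delta_S,\Lambda_S$ are restricted to $i\in S$, and are evaluated at $\e$ unless another argument is shown.

\section{Limit laws of statistics computed from residuals}

\subsection{Asymptotic distribution under the null hypothesis}

\begin{theorem}\label{thm:null}
Let $(T_n,J_n)$ be responsive. Let $Q_n:E^n\to\R^r$ have bounded order, and suppose that $(Q_n(\e),Z_n)\toD(Q,Z)$.
\begin{enumerate}
\item[(i)] The conditional law of $Q$ given $Z=z$ has a unique version $K_z$ that is weakly continuous in $z\in\mathcal Z$.
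\item[(ii)] The vector $\hat Z=(\Delta-\II\Lambda,\,0)$ lies in $\mathcal Z$, and
\[
(Q_n(\te),T_n)\toD(\hat Q,\Lambda),\qquad\text{where }\LL(\hat Q\mid Z)=K_{\hat Z}.
\]
\end{enumerate}
In particular, if $T_n$ is efficient, then $Q_n(\te)$ is asymptotically independent of $T_n$ and converges in distribution to $K_0=\LL(Q\mid\Delta=0)$.
\end{theorem}

If $Q_n(\e)$ is tight, the joint convergence always holds along subsequences. The theorem therefore describes all the limit points of $Q_n(\te)$. Its proof, given in Sections~\ref{sec:proofmain} and~\ref{sec:props}, also yields the following tool for handling remainder terms.

\begin{proposition}\label{prop:subst}
Let $(T_n,J_n)$ be responsive.
\begin{enumerate}
\item[(i)] Let $Q_{nj}(e,t)$, $j=1,2,\dots$, be real, jointly measurable and of order at most $m$ in $e$. If $\sup_j|Q_{nj}(\e,t)|\toP0$ for each fixed $t$, then $\sup_j|Q_{nj}(\te,T_n)|\toP0$.
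\item[(ii)] If $P|h|<\infty$, then $n^{-1}\sum_ih(\te_i)\toP Ph$. If $Ph^2<\infty$ and $G_n(e)=n^{-1/2}\sum_i(h(e_i)-Ph)$, then
\begin{equation}\label{eq:lin}
G_n(\te)=G_n(\e)-\Cov(G_n(\e),\Delta_n)\,T_n+o_\PP(1).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:sharp}
None of the three restrictions in Theorem~\ref{thm:null} can simply be dropped.

(a) \emph{Efficiency and equivariance of the estimator do not suffice.} In the Gaussian location model, take a dense open set $O$ with $P(O)<1/2$. The $s\in(0,1/n)$ such that $X_i-\bar X-s\in O$ for all $i$ form a nonempty open set. Let $s_n$ be its first element in an enumeration of the rationals. The estimator $\bar X+s_n$ is equivariant and efficient, yet $n^{-1}\sum_i\ind_O(\he_i)=1$. So no argument based on uniformity in the parameter can prove the theorem.

(b) \emph{The order cannot grow, however slowly.} In the same model, let $m_n\to\infty$ and $Q_n(e)=(1-m_n^{-1/2}n\bar e^{\,2})^{m_n}$, which has order at most $2m_n$. It tends to $0$ at the errors and equals $1$ at the residuals $X_i-\bar X$.

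(c) \emph{The set $J_n$ is needed.} The statistic $\sum_i\ind\{e_i=0\}$ vanishes at the errors. It equals $1$ at the residuals from the median when $n$ is odd.
\end{remark}

\subsection{Asymptotic distribution under local alternatives}

Consider the alternatives $H_{1,n}$ under which the errors are i.i.d.\ with a law $P^{(n)}$ such that, for some $s\in L^2(P)$,
\[
\int\Big(\sqrt n\,\big(\sqrt{\rd P^{(n)}}-\sqrt{\rd P}\big)-\tfrac12s\sqrt{\rd P}\Big)^2\longrightarrow0.
\]
The statistic $Z_n$ and the completed residuals are defined as before, with redrawn entries taken from $P$.

\begin{theorem}\label{thm:alt}
Let $(T_n,J_n)$ be responsive under the null hypothesis, let $Q_n$ have bounded order, and suppose that $(Q_n(\e),Z_n)$ converges in distribution under $H_{1,n}$. Then the conclusions of Theorem~\ref{thm:null} hold under $H_{1,n}$, with $(Q,Z)$ now denoting this limit.
\end{theorem}

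The local power of a test with estimated parameters can thus be read from the limit of its statistic with known parameters. The proof is in Section~\ref{sec:proofalt}.

\subsection{Estimators for Laplace, Gaussian and other models}

In Example~\ref{ex:reg}, call a loss $\rho$ \emph{regular} if it satisfies the usual conditions for asymptotic normality. That is, $\rho$ is convex and tends to infinity at $\pm\infty$; its right derivative satisfies $\EE\rho'(\e_1+a)^2<\infty$ for $a$ near $0$; and $\EE\rho'(\e_1+a)=\Gamma a+o(a)$ for some $\Gamma>0$. Let $\hat\beta_\rho$ minimize $\sum_i\rho(X_i-x_i^\top b)$, with ties broken by the smallest residual sum of squares. Let $\mathbf X$ be the design matrix and $\mathbf X_J$ its submatrix with rows in $J$.

\begin{theorem}\label{thm:est}
The following pairs are responsive.
\begin{enumerate}
\item[(a)] \emph{Smooth estimating equations}, with $J_n=\emptyset$. Here $T_n=O_\PP(1)$ solves $\sum_iC_{ni}^\top\psi(\e_i,C_{ni}t)=0$ with probability tending to one, where $\EE\psi(g_\vartheta(\e_1),\vartheta)=0$ near $0$ and $\psi(\cdot,0)\in L^2(P)$. The map $(\vartheta,\vartheta')\mapsto\psi(g_\vartheta(e),\vartheta')\in\R^l$ is $C^1$ on a fixed neighbourhood of $0$, with derivative bounded there by a $P$-integrable function. With $\Gamma$ the mean of its $\vartheta$-derivative at $0$, the sum $\sum_iC_{ni}^\top\Gamma C_{ni}$ has an invertible limit $\bar\Gamma$. We take $\Lambda_n=\bar\Gamma^{-1}\sum_iC_{ni}^\top\psi(\e_i,0)$ and assume, as always, that $\Cov(Z_n)$ converges.
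\item[(b)] \emph{Monotone estimators of location}, in Example~\ref{ex:reg} with $p=1$ and $\sigma$ known. Here $\hat\mu$ is translation equivariant and nondecreasing in each observation, $\sqrt n\hat\mu=n^{-1/2}\sum_i\psi(\e_i)+o_\PP(1)$, and $w_{\{i\}}=\partial\hat\mu/\partial y_i$.
\item[(c)] \emph{Convex $M$-estimators} $\hat\beta_\rho$ with any regular loss, in Example~\ref{ex:reg} with $\sigma$ known. Here $w_J=\det(\partial\hat\beta_\rho/\partial y_J)\det\mathbf X_J$ for $|J|=p$.
\item[(d)] \emph{Power losses with unknown scale}, in Example~\ref{ex:reg}. Here $\rho(x)=c_\pm|x|^\lambda$ for $\pm x\ge0$ is regular, $\lambda\ge1$, $\EE|\e_1|^{2\lambda}<\infty$, $\hat\beta=\hat\beta_\rho$ and
\[
\hat\sigma^\lambda=\frac1{n\kappa}\sum_{i=1}^n\rho(X_i-x_i^\top\hat\beta),\qquad\kappa=\EE\rho(\e_1).
\]
If $\lambda>1$, then $J_n=\emptyset$. If $\lambda=1$, we assume that the minimizer is unique for almost every $y$, and $J_n$ is the set of the $p$ zero residuals. The usual sample median is also allowed ($p=1$, $\rho(x)=|x|$). For even $n$, the set $J_n$ then consists of one of the two middle observations, chosen by a fair coin.
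\end{enumerate}
\end{theorem}

In (b) and (c) it is part of the assertion that the weights exist and form a probability vector for almost every $y$. Part (a) includes the likelihood equations for Cauchy, Student and logistic errors. Part (b) includes trimmed means and the Hodges--Lehmann estimator. Part (d) includes least squares, regression quantiles, and maximum likelihood for $\mathrm{EPD}_\lambda(\mu,\sigma)$ for every $\lambda\ge1$. The proof is in Section~\ref{sec:proofest}.

\section{Three applications to tests of fit}

In this section the model is that of Example~\ref{ex:iid} or~\ref{ex:reg}, and the estimator is one of those in Theorem~\ref{thm:est}. The empirical process of the errors and $Z_n$ then have a joint Gaussian limit $(\GG,Z)$, in the sense of finite-dimensional distributions. Put
\[
\hat\GG h=\GG h-\Cov(\GG h,\Delta)\Lambda,\qquad h\in L^2(P).
\]

\subsection{Rao's score test}

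\begin{corollary}\label{cor:rao}
Let $T_n$ be efficient. Embed $P$ in any family $\{P^\eta\}$, $\eta\in\R^r$, that is differentiable in quadratic mean at $\eta=0$, and let $s$ be any finite version of its score. Let $s^*$ be $s$ minus its projection on the span of $\dot\ell$, and suppose that $\II^*=P(s^*s^{*\top})$ is invertible. Put $U_n=n^{-1/2}\sum_is(\te_i)$. If the errors have law $P^{\eta/\sqrt n}$, then
\[
U_n^\top(\II^*)^{-1}U_n\toD\chi^2_r(\eta^\top\II^*\eta).
\]
In cases (a) and (d) of Theorem~\ref{thm:est}, $\te$ may be replaced by $\he$.
\end{corollary}

For $\mathrm{EPD}_\lambda$ inside the asymmetric power family, this gives the chi-square limits in Theorems 3.3 and 3.10 of Desgagn\'e, Lafaye de Micheaux and Ouimet (2023) and extends them to regression. The score is never differentiated, and it may itself be singular. For instance, the score for the Laplace law against the densities proportional to $|x|^\eta e^{-|x|}$ is $\log|x|+\gamma$, where $\gamma$ is Euler's constant. Under the null hypothesis we obtain
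\[
\frac1{\sqrt n}\sum_{i:\,\he_i\ne0}\big(\log|\he_i|+\gamma\big)\toD\NN\big(0,\pi^2/6-1\big).
\]

\subsection{Quadratic statistics}

A symmetric kernel $k\in L^2(P\otimes P)$ is \emph{degenerate} if $\int k(\cdot,y)\,\rd P(y)=0$ almost everywhere. We identify $k$ with its integral operator on $L^2(P)$, and write $U_n(k;e)=n^{-1}\sum_{i\ne j}k(e_i,e_j)$.

\begin{corollary}\label{cor:quad}
\begin{enumerate}
\item[(i)] If $k$ is degenerate, with nonzero eigenvalues $\nu_j$ and orthonormal eigenfunctions $h_j$, then $U_n(k;\te)\toD\sum_j\nu_j\{(\hat\GG h_j)^2-1\}$.
\item[(ii)] Let $k_n$ be degenerate kernels that are bounded in $L^2(P\otimes P)$ and whose operator norms tend to $0$. If $U_n(k_n;\e)\toD Q$, then $U_n(k_n;\te)\toD Q$.
\end{enumerate}
\end{corollary}

Let $X_n^2$ be Pearson's statistic with $N_n\to\infty$ equiprobable cells. Then $(X_n^2-N_n+1)/\sqrt{N_n-1}$ equals $U_n(k_n;\cdot)$, where $\sqrt{N_n-1}\,k_n$ is a projection of rank $N_n-1$. By (ii), estimating the parameters from the ungrouped data does not change its limit law, whatever the growth of $N_n$. This includes the Poisson regime $N_n\asymp n^2$, where the cells are far narrower than the estimation error. The same applies to the off-diagonal part of Neyman's smooth statistic, for any orthonormal system and any growing number of components.

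\subsection{The empirical process of the residuals}

\begin{corollary}\label{cor:donsker}
For every countable $P$-Donsker class $\mathcal F$, the process $n^{-1/2}\sum_i(h(\te_i)-Ph)$, $h\in\mathcal F$, converges weakly in $\ell^\infty(\mathcal F)$ to $\hat\GG$.
\end{corollary}

This is the theorem of Durbin (1973) for an arbitrary Donsker class. Nothing is required of the functions $h\circ g_\vartheta^{-1}$. By Remark~\ref{rem:sharp}(a), they need not satisfy a uniform law of large numbers even when $\mathcal F$ consists of a single indicator.

\section{Conclusion}

For statistics of bounded order, the effect of estimating nuisance parameters follows one rule: efficient estimation conditions the limit on a zero score. The only conditions to check concern the estimator, and we have checked them for the main smooth and convex methods. A new test of fit of this kind therefore needs a limit theorem only with known parameters. Our results assume independent errors and a fixed number of parameters. They do not cover statistics of unbounded order, such as general functions of spacings, or estimators that are neither smooth, monotone nor convex, such as maximum likelihood for $\mathrm{EPD}_\lambda$ with $\lambda<1$.

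\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Barber, R.F., Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.

Dacorogna, B. (2008). \emph{Direct Methods in the Calculus of Variations}, 2nd ed. Springer.

Davydov, Yu.A., Lifshits, M.A., Smorodina, N.V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

de la Pe\~na, V.H., Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.

Desgagn\'e, A., Genest, C., Ouimet, F. (2025). Asymptotics for non-degenerate multivariate $U$-statistics with estimated nuisance parameters under the null and local alternative hypotheses. \emph{J. Multivariate Anal.}; arXiv:2401.11272.

Desgagn\'e, A., Lafaye de Micheaux, P., Ouimet, F. (2023). Goodness-of-fit tests for Laplace, Gaussian and exponential power distributions based on $\lambda$-th power skewness and kurtosis. \emph{Statistics} 57; arXiv:1809.02852.

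de Wet, T., Randles, R.H. (1987). On the effect of substituting parameter estimators in limiting $\chi^2$ $U$ and $V$ statistics. \emph{Ann. Statist.} 15, 398--412.

Diaconis, P., Freedman, D.A. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1, 381--410.

Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.} 1, 279--290.

Evans, L.C., Gariepy, R.F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

Holst, L. (1981). Some conditional limit theorems in exponential families. \emph{Ann. Probab.} 9, 818--830.

Lafaye de Micheaux, P., Ouimet, F. (2018). A uniform $L^1$ law of large numbers for functions of i.i.d.\ random variables that are translated by a consistent estimator. \emph{Statist. Probab. Lett.} 142; arXiv:1805.08813.

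Le Cam, L. (1958). Un th\'eor\`eme sur la division d'un intervalle par des points pris au hasard. \emph{Publ. Inst. Statist. Univ. Paris} 7, 7--16.

Le Cam, L., Yang, G.L. (2000). \emph{Asymptotics in Statistics}, 2nd ed. Springer.

Lockhart, R.A. (2012). Conditional limit laws for goodness-of-fit tests. \emph{Bernoulli} 18, 857--882.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Pierce, D.A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Ann. Statist.} 10, 475--478.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 1714--1736.

Randles, R.H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{Ann. Statist.} 10, 462--474.

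Schick, A. (2001). On asymptotic differentiability of averages. \emph{Statist. Probab. Lett.} 51, 15--23.

Skovgaard, I.M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.} 18, 779--789.

van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A.W., Wellner, J.A. (2007). Empirical processes indexed by estimated functions. \emph{IMS Lecture Notes Monogr. Ser.} 55, 234--252.

\endgroup

\appendix
\section{Supplementary material (proofs)}

\subsection{Preliminary results}\label{sec:tools}

We use the following published results.
\begin{enumerate}
\item[(T1)] \emph{Local asymptotic normality} (Le Cam and Yang, 2000). If $(\vartheta_{ni})$ is a Noether array, then $\bigotimes_iP_{\vartheta_{ni}}$ and $P^n$ are mutually contiguous. Their log-likelihood ratio is $\sum_i\vartheta_{ni}^\top\dot\ell(\e_i)-\frac12\sum_iP(\vartheta_{ni}^\top\dot\ell)^2+o_\PP(1)$. The same holds for $H_{1,n}$, with $s/\sqrt n$ in place of $\vartheta_{ni}^\top\dot\ell$.
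\item[(T2)] \emph{Le Cam's third lemma} (van der Vaart, 1998, Theorem 6.6). If $\PP_n'$ is contiguous to $\PP_n$ and $(U_n,\log \rd\PP_n'/\rd\PP_n)\toD(U,\ell)$ under $\PP_n$, then $\EE_n'\phi(U_n)\to\EE[\phi(U)e^\ell]$ for bounded continuous $\phi$.
\item[(T3)] \emph{Area formula} (Evans and Gariepy, 1992, Section 3.3). If $\tau$ maps a ball $D\subset\R^d$ to $\R^d$ and is Lipschitz, then $\int_D\phi(\tau)|\det D\tau|\ge\int_{\tau(D)}\phi$ for Borel $\phi\ge0$.
\item[(T4)] \emph{Bonami's lemma} (O'Donnell, 2014, Chapter 9). A polynomial $R$ of degree at most $m$ in independent uniform signs satisfies $\EE R^4\le9^m(\EE R^2)^2$.
\item[(T5)] \emph{Convexity lemma} (Pollard, 1991). Random convex functions on $\R^p$ that converge pointwise in probability to a finite deterministic function do so uniformly on compact sets.
\item[(T6)] \emph{Weak continuity of minors} (Dacorogna, 2008, Chapter 8). If maps $\R^n\to\R^p$ with a common Lipschitz constant converge pointwise, then each minor of their Jacobian matrices converges weak$^*$ in $L^\infty$ to that minor for the limit map.
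\end{enumerate}

The summands of $Z_n$ satisfy Lindeberg's condition. Hence $\max_i|z_{ni}(\e_i)|\toP0$ and $\sum_iz_{ni}(\e_i)z_{ni}(\e_i)^\top\toP\Sigma$. Also $\Cov(Z_B\mid B)\toP\delta\Sigma$, by Chebyshev's inequality. The central limit theorem, applied conditionally, shows that weakly in probability
\begin{equation}\label{eq:cclt}
\begin{gathered}
\LL(Z_B\mid B)\to\NN(0,\delta\Sigma),\qquad \LL(Z_A-qZ_n\mid\e)\to\NN(0,q\delta\Sigma),\\
\LL(Z_n(\e^\delta)-qZ_n\mid\e)\to\NN(0,(1-q^2)\Sigma).
\end{gathered}
\end{equation}

Write $\Sigma_1=\Cov(Z,\Delta)$. For $z=(a,b)\in\R^d\times\R^d$ and $\pi\in(0,1]$, put
\[
\mathcal E_\pi(z,t)=\exp(-t^\top a-\pi t^\top\II t/2).
\]
Weighting the law $\NN(0,\pi\Sigma)$ by $\mathcal E_\pi(\cdot,t)$ translates it by $-\pi\Sigma_1t$. The next lemma concerns nonrandom shifts and is of a standard type; compare Schick (2001).

\begin{lemma}\label{lem:shift}
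Let $S$ be a $\pi$-subset, fix $t$, and put $Y=Y^{S,t}$.
\begin{enumerate}
\item[(i)] The laws of $(S,Y)$ and $(S,\e)$ are mutually contiguous.
\item[(ii)] For centred $h\in L^2(P)$ and a scalar Noether array $(a_{ni})$,
\[
\sum_{i\in S}a_{ni}\{h(Y_i)-h(\e_i)-P(h\dot\ell^\top)C_{ni}t\}\toP0.
\]
In particular, $Z_S(Y)=Z_S+\pi\Sigma_1t+o_\PP(1)$.
\item[(iii)] There are nonnegative variables $\mathsf L=\mathcal E_\pi(Z_S,t)+o_\PP(1)$ such that $\EE H(S,\e)\ge\EE[H(S,Y)\mathsf L]$ for every measurable $H\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since (T1) applies along every deterministic sequence of sets, it applies to $S$. This gives (i).

For bounded continuous $h$, we have $P(h\circ g_\vartheta-h)^2\to0$, and $P_\vartheta h-Ph=P(h\dot\ell^\top)\vartheta+o(|\vartheta|)$ by differentiability in quadratic mean. So the sum in (ii) has mean and variance tending to $0$, given $S$. For general $h$, take centred bounded continuous $h_n\to h$ in $L^2(P)$, slowly enough that (ii) holds for $h_n$. The sum $\sum_Sa_{ni}(h-h_n)(\e_i)$ tends to $0$ in $L^2$. By (i), it also tends to $0$ in probability when evaluated at $Y$. This proves (ii).

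For (iii), let $\mathsf L$ be the reciprocal of the likelihood ratio in (T1), evaluated at $Y$, with $1/\infty=0$. The inequality is then a change of measure. By (i) and (ii),
\[
\log\mathsf L=-t^\top\Delta_S(Y)+\pi t^\top\II t/2+o_\PP(1)=\log\mathcal E_\pi(Z_S,t)+o_\PP(1).\qedhere
\]
\end{proof}

At $u=0$, (R1) gives $T_n=\Lambda_n+o_\PP(1)$. The lemma then gives $\tau(u)=\Lambda_n+\delta\,\Cov(\Lambda,\Delta)u+o_\PP(1)$. Comparing with (R1), we find $\Cov(\Lambda,\Delta)=I_d$. Hence $\hat Z=Z-\Sigma_1\Lambda$. This vector lies in $\mathcal Z$, because $\mathcal Z$ is the range of $\Sigma$ and contains the columns of $\Sigma_1$.

\subsection{Proof of Theorem~\ref{thm:null}}\label{sec:proofmain}

We state four propositions, deduce the theorem from them, and prove them in Section~\ref{sec:props}. The first says that the estimator is still Gaussian in total variation after a fraction $q$ of the data has been revealed. Let $N\sim\NN(0,\delta V)$ be independent of everything else, with density $\gamma_\delta$.

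\begin{proposition}\label{prop:llt}
Let $(T_n,J_n)$ be responsive, let $\delta\in(0,1)$, and put $A^*=A\setminus J_n$. The total variation distance between the laws of $(A^*,\e_{A^*},T_n)$ and $(A,\e_A,\Lambda_A+N)$ tends to $0$.
\end{proposition}

The second describes the residuals after partial redrawing. Let $Z'=(\Delta',\Lambda')\sim\NN(0,q\Sigma)$ and $Z''=(\Delta'',\Lambda'')\sim\NN(0,\delta\Sigma)$ be independent, and set
\[
T_{(\delta)}=\Lambda'+N,\qquad Z_{(\delta)}=Z'+Z''-q\Sigma_1T_{(\delta)}\in\mathcal Z.
\]

\begin{proposition}\label{prop:res}
Let $(T_n,J_n)$ be responsive and $\delta\in(0,1)$. There are functions $0\le L_M(z,t)\le M$, continuous in $z$, zero for $|t|>M$, and increasing to a limit $L$ as $M\to\infty$, with the following properties. For measurable $H\ge0$,
\begin{equation}\label{eq:L}
\int\EE[H(Z,t)L(Z,t)]\,\rd t=\EE H(Z_{(\delta)},T_{(\delta)}).
\end{equation}
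Moreover, with the supremum taken over all measurable $F$ with values in $[0,1]$,
\begin{equation}\label{eq:tv}
\lim_{M\to\infty}\limsup_{n\to\infty}\,\sup_F\Big|\EE F(\te^\delta,T_n)-\int\EE[F(\e,t)L_M(Z_n,t)]\,\rd t\Big|=0.
\end{equation}
In particular, the law of $\te^\delta$ is contiguous to $P^n$.
\end{proposition}

The third allows us to undo the redrawing. The law of $\xi_n$ in it may be singular with respect to $P^n$, as the law of the residuals typically is.

\begin{proposition}\label{prop:noise}
Let $Q_n:E^n\to\R^r$ have order at most $m$, with $Q_n(\e)$ tight. Let $\xi_n$ be random vectors in $E^n$ such that the law of $\xi_n^\delta$ is contiguous to $P^n$ for $\delta=j/(m+2)$, $j=1,\dots,m+1$. Then $Q_n(\xi_n)-Q_n(\xi_n^{\delta_n})\toP0$ for every sequence $\delta_n\to0$. The same holds along any subsequence of sample sizes.
\end{proposition}

\begin{proposition}\label{prop:cont}
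If $Q_n$ has bounded order and $(Q_n(\e),Z_n)\toD(Q,Z)$, then $\LL(Q\mid Z=z)$ has a version that is weakly continuous on $\mathcal Z$.
\end{proposition}

Part (i) of the theorem is Proposition~\ref{prop:cont}. Uniqueness holds because $\mathcal Z$ is the support of $Z$.

For (ii), let $\phi:\R^r\times\R^d\to[0,1]$ be Lipschitz. The function $\bar\phi(z,t)=\int\phi(x,t)K_z(\rd x)$ is continuous on $\mathcal Z\times\R^d$. In \eqref{eq:tv}, let $n\to\infty$ and then $M\to\infty$. Together with \eqref{eq:L}, this gives
\[
\lim_{n\to\infty}\EE\phi(Q_n(\te^\delta),T_n)=\int\EE[\phi(Q,t)L(Z,t)]\,\rd t=\EE\bar\phi(Z_{(\delta)},T_{(\delta)}).
\]
As $\delta\to0$, the right-hand side tends to $\EE\bar\phi(\hat Z,\Lambda)$. Proposition~\ref{prop:noise} applies to $\xi_n=\te$. Since $\delta_n\to0$ is arbitrary there,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\big|\EE\phi(Q_n(\te),T_n)-\EE\phi(Q_n(\te^\delta),T_n)\big|=0.
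\]
Hence $\EE\phi(Q_n(\te),T_n)\to\EE\bar\phi(\hat Z,\Lambda)$, which is (ii). If $T_n$ is efficient, then $\hat Z=0$ and $Z$ is a linear function of $\Delta$, which gives the last assertion. \qed

\subsection{Proofs of Propositions~\ref{prop:llt}--\ref{prop:cont}}\label{sec:props}

\begin{proof}[Proof of Proposition~\ref{prop:llt}]
For a fixed set $J$, the law of $B\cup J$ has density $\delta^{-|J|}\ind\{J\subset B\}$ with respect to the law of $B$. So the law of $(B\cup J_n,\e)$ has density $W$ with respect to the law of $(B,\e)$. Let $F_n$ be measurable with values in $[0,1]$, and write $F(t)=F_n(A,\e_A,t)$. It suffices to prove that
\begin{equation}\label{eq:goal}
\EE[F(T_n)W(B,\e)]\ge\EE\int F(t)\gamma_\delta(t-\Lambda_A)\,\rd t-o(1),
\end{equation}
because the sequence $F_n$ is arbitrary and may be replaced by $1-F_n$.

Let $\omega$ be a continuous probability density supported in the unit ball of $\R^d$. Let $\chi:\R^{2d}\to[0,1]$ be continuous with compact support. Then $\Theta(z,u)=\chi(z)\omega(u)\mathcal E_\delta(z,u)$ is continuous with compact support. The samples $Y^{B,u}$ and $\e$ agree on $A$. So Lemma~\ref{lem:shift}(iii) gives, for each $u$,
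\[
\omega(u)\,\EE[F(T_n)W(B,\e)]\ge\EE[F(\tau(u))W(B,Y^{B,u})\Theta(Z_B,u)]-\delta^{-d}\,\EE(\Theta(Z_B,u)-\omega(u)\mathsf L)_+ .
\]
The last term is bounded and tends to $0$. Integrating over $u$, we get
\begin{equation}\label{eq:step}
\EE[F(T_n)W(B,\e)]\ge\EE\int_{|u|\le2}F(\tau(u))W(B,Y^{B,u})\Theta(Z_B,u)\,\rd u-o(1).
\end{equation}

Choose $\eta_n\to0$, with $\eta_n\le\delta$, and events $\mathcal G_n$ of probability tending to one, on which $\tau$ is Lipschitz and the quantities in (R1) and (R2) are at most $\eta_n$. On $\mathcal G_n$, for $|v|\le1$, the map $u\mapsto v-(\tau(u)-\Lambda_n-\delta u)/\delta$ sends the ball $\{|u|\le2\}$ into itself. By Brouwer's theorem it has a fixed point. Therefore the image of that ball under $\tau$ contains $\{t:|t-\Lambda_n|\le\delta\}$.

By (R1), the uniform continuity of $\Theta$, and then (R2), the integral in \eqref{eq:step} is on $\mathcal G_n$ at least
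\[
\delta^{-d}\int_{|u|\le2}F(\tau(u))\,\Theta\Big(Z_B,\frac{\tau(u)-\Lambda_n}\delta\Big)|\det D\tau(u)|\,\rd u-o(1),
\]
where the $o(1)$ is deterministic. By (T3), this is at least
\[
\delta^{-d}\int_{\R^d}F(t)\,\Theta\Big(Z_B,\frac{t-\Lambda_n}\delta\Big)\rd t-o(1).
\]
The last integral is bounded by a constant, so the complement of $\mathcal G_n$ contributes $o(1)$ to its mean. Conditioning on $(B,\e_A)$, we obtain \eqref{eq:goal} with $\gamma_\delta(x)$ replaced by
\[
\gamma_n^\chi(x)=\delta^{-d}\,\EE\big[\Theta(Z_B,(x-\Lambda_B)/\delta)\,\big|\,B\big].
\]

Define $\gamma^\chi$ in the same way, with $Z''$ in place of $Z_B$. All these functions are uniformly bounded and vanish outside a fixed compact set. So \eqref{eq:cclt} gives $\EE\int|\gamma_n^\chi-\gamma^\chi|\to0$. Finally, let $\chi\uparrow1$. For measurable $\phi\ge0$,
\[
\int\phi\,\gamma^\chi\ \uparrow\ \int\omega(u)\,\EE[\mathcal E_\delta(Z'',u)\phi(\Lambda''+\delta u)]\,\rd u=\EE\phi(\Lambda''),
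\]
because the weight translates $\Lambda''$ by $-\delta u$. Thus $\gamma^\chi\to\gamma_\delta$ in $L^1$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
For $z=(a,b)$, put $\Xi(z,t)=\gamma_\delta(\delta t-b)\,\mathcal E_q(z,t)$, and define
\[
L_M(z,t)=\ind\{|t|\le M\}\,\EE\min\{M,\Xi(qz+\sqrt{q\delta}\,Z,t)\}.
\]
Given $Z'+Z''=z$, the law of $Z'$ is $\NN(qz,q\delta\Sigma)$. So the left-hand side of \eqref{eq:L} equals
\[
\int\EE[H(Z'+Z'',t)\,\Xi(Z',t)]\,\rd t=\int\EE[H(Z'+Z''-q\Sigma_1t,t)\,\gamma_\delta(t-\Lambda')]\,\rd t.
\]
Here we used that $\mathcal E_q$ translates $Z'$ by $-q\Sigma_1t$, and hence $\Lambda'$ by $-qt$. This proves \eqref{eq:L}. In particular, $\int\EE L(Z,t)\,\rd t=1$.

Let $e^{[t]}$ be the vector obtained from $e$ by applying $g^{-1}_{C_{ni}t}$ to the entries $i\in A$. The vector $\te^\delta$ consists of the residuals on $A^*$ and of independent draws from $P$ elsewhere. Therefore Proposition~\ref{prop:llt} gives, uniformly in $F$,
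\[
\EE F(\te^\delta,T_n)\ge\int_{|t|\le M}\EE[F(\e^{[t]},t)\,\gamma_\delta(t-\Lambda_A)]\,\rd t-o(1).
\]
Fix $t$ and apply Lemma~\ref{lem:shift} with $S=A$. Then $Y^{[t]}=\e$ and $\Lambda_A(Y)=\Lambda_A+qt+o_\PP(1)$. So the expectation under the integral is at least
\[
\EE[F(\e,t)\,\gamma_\delta(t-\Lambda_A(Y))\,\mathsf L]\ge\EE[F(\e,t)\min\{M,\Xi(Z_A,t)\}]-o(1).
\]
Conditioning on $\e$ and using \eqref{eq:cclt}, we may replace the minimum by $L_M(Z_n,t)$. The errors are bounded by $M$ and tend to $0$ uniformly in $F$. By dominated convergence in $t$,
\[
\EE F(\te^\delta,T_n)\ge\int\EE[F(\e,t)L_M(Z_n,t)]\,\rd t-o(1).
\]
Applying this also to $1-F$ bounds the upper limit in \eqref{eq:tv} by $1-\int\EE L_M(Z,t)\,\rd t$, which tends to $0$ as $M\to\infty$. Contiguity follows because $L_M$ is bounded and has bounded support in $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
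We may assume that $r=1$. Let $\e'$ be an independent sample from $P^n$.

\emph{Step 1: negligible statistics remain negligible.} Give each index an independent uniform colour in $\{0,\dots,m+1\}$. For $U\subset\{0,\dots,m\}$, let $e^U$ be the vector $e$ with $e_i$ replaced by $\e_i'$ whenever the colour of $i$ lies in $U$. A function of at most $m$ coordinates involves no index of some colour $c\le m$. Its value at $e^U$ does not depend on whether $c\in U$, so its alternating sum over $U$ vanishes. Consequently, every statistic $R$ of order at most $m$ satisfies
\begin{equation}\label{eq:ie}
R(e)=\sum_{\emptyset\ne U\subset\{0,\dots,m\}}(-1)^{|U|+1}R(e^U).
\end{equation}
The vector $\xi_n^U$ is distributed as $\xi_n^\delta$ with $\delta=|U|/(m+2)$. So if $R_n$ has order at most $m$ and $R_n(\e)\toP0$, then contiguity and \eqref{eq:ie} give $R_n(\xi_n)\toP0$. This remains true if $R_n$ also depends on independent auxiliary variables, because taking products with a common law preserves contiguity.

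\emph{Step 2: the case of the true errors.} For $s\in\{-1,1\}^n$, let $e(s)$ have entries $\e_i$ where $s_i=1$ and $\e_i'$ elsewhere. Given $(\e,\e')$, the function $\Pi(s)=Q_n(e(s))$ is a multilinear polynomial of degree at most $m$, with coefficients $\hat\Pi(S)$. Take $s$ uniform, and put $v_n=\EE[\Pi(s)^2\mid\e,\e']$. This is finite, being an average of $2^n$ numbers. By (T4) and the Paley--Zygmund inequality,
\[
\PP(\Pi(s)^2\ge v_n/2\mid\e,\e')\ge9^{-m}/4.
\]
Since $e(s)$ has law $P^n$, it follows that $\PP(v_n>2x^2)\le4\cdot9^m\,\PP(|Q_n(\e)|>x)$. Thus $v_n$ is tight.

Obtain $s'$ from $s$ by flipping each sign independently with probability $\delta_n\le1/2$. Then $(e(s),e(s'))$ is distributed as $(\e,\e^{\delta_n})$, and
\[
\EE[(\Pi(s)-\Pi(s'))^2\mid\e,\e']=2\sum_S\hat\Pi(S)^2\big(1-(1-2\delta_n)^{|S|}\big)\le4m\delta_nv_n\toP0.
\]
Hence $Q_n(\e)-Q_n(\e^{\delta_n})\toP0$.

\emph{Step 3.} Apply Step 1 to $R_n(e)=Q_n(e)-Q_n(e^{\delta_n})$, with the $\delta_n$-subset and the new draws as auxiliary variables.
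\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
For $z\in\mathcal Z$, let $M_\delta(z,\cdot)$ be the density of $\NN(qz,(1-q^2)\Sigma)$ with respect to $\NN(0,\Sigma)$. This is Mehler's kernel. It is symmetric and continuous, and it is bounded when one argument stays in a bounded set. Let $K_z$ be any version of the conditional law, and define probability measures by $K_z^\delta\phi=\EE[\phi(Q)M_\delta(z,Z)]$. They are continuous in $z$ by Scheff\'e's lemma. We claim that, for the bounded Lipschitz metric $d_{\mathrm{BL}}$ and every $R$,
\begin{equation}\label{eq:ess}
\operatorname*{ess\,sup}_{z\in\mathcal Z,\ |z|<R}d_{\mathrm{BL}}(K_z,K_z^\delta)\longrightarrow0\qquad\text{as }\delta\to0.
\end{equation}
Given the claim, the continuous kernels $K^\delta$ are uniformly Cauchy on balls. Since $d_{\mathrm{BL}}$ is complete, they have a continuous limit, which equals $K$ almost everywhere. This is the required version.

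Suppose that \eqref{eq:ess} fails. The metric $d_{\mathrm{BL}}$ is a supremum over a countable family of functions. So there are $\eta>0$, $\delta_j\to0$ and functions $\phi_j$ in the bounded Lipschitz unit ball such that $K_z\phi_j-K_z^{\delta_j}\phi_j>\eta$ on a subset of $\{|z|<R\}$ of positive probability. Approximating the normalized indicator of that set in $L^1$, we find continuous $\zeta_j\ge0$ on $\mathcal Z$, supported in $\{|z|\le R+1\}$, with $\EE\zeta_j(Z)=1$ and
\begin{equation}\label{eq:bad}
\EE\big[\zeta_j(Z)(K_Z\phi_j-K_Z^{\delta_j}\phi_j)\big]>\eta.
\end{equation}
Extend $\zeta_j$ to $\R^{2d}$ by composing it with the orthogonal projection on $\mathcal Z$. Put $\zeta_{j,\delta}(z)=\EE\zeta_j(qz+\sqrt{1-q^2}\,Z)$. On $\mathcal Z$ this equals $\EE[\zeta_j(Z)M_\delta(z,Z)]$. Hence $\sup_j\|\zeta_{j,\delta}\|_\infty<\infty$ for each fixed $\delta$.

Let $\xi_{nj}$ have density proportional to $\zeta_j(Z_n)$ with respect to $P^n$. The pair $(\e,\e^\delta)$ is exchangeable, so $\xi_{nj}^\delta$ has density $\EE[\zeta_j(Z_n(\e^\delta))\mid\e]/\EE\zeta_j(Z_n)$. By \eqref{eq:cclt}, for fixed $j$ and $\delta$, this density differs from $\zeta_{j,\delta}(Z_n)$ by $o(1)$ in $L^1(P^n)$. Therefore, as $n\to\infty$,
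\[
\EE\phi_j(Q_n(\xi_{nj}))-\EE\phi_j(Q_n(\xi_{nj}^{\delta_j}))\longrightarrow\EE\big[\phi_j(Q)(\zeta_j(Z)-\zeta_{j,\delta_j}(Z))\big].
\]
By the symmetry of $M_{\delta_j}$, the limit is the left-hand side of \eqref{eq:bad}.

Choose $n_j$ increasing so fast that this difference exceeds $\eta$ at $n=n_j$, and that the $L^1$ errors above are at most $1/j$ for the $m+1$ values of $\delta$ in Proposition~\ref{prop:noise}. The uniform bound on $\zeta_{j,\delta}$ shows that $\xi_{n_jj}$ satisfies the contiguity hypothesis of that proposition. The difference must then tend to $0$, which is a contradiction.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:subst} and Theorem~\ref{thm:alt}}\label{sec:proofalt}

\begin{proof}[Proof of Proposition~\ref{prop:subst}]
(i) In \eqref{eq:tv}, take $F(e,t)=\ind\{\sup_j|Q_{nj}(e,t)|>\eta\}$. Dominated convergence in $t$ gives $\sup_j|Q_{nj}(\te^\delta,T_n)|\toP0$ for each $\delta\in(0,1)$. Now apply \eqref{eq:ie} to each $Q_{nj}(\cdot,T_n)$ at $e=\te$.

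(ii) The first statement is (i) applied to $n^{-1}\sum_ih(e_i)-Ph$. For the second, let $e^*(t)$ have entries $g_{C_{ni}t}(e_i)$, with $e^*(t)=e$ if these are undefined. For fixed $t$, Lemma~\ref{lem:shift} with $\pi=1$ shows that both
\[
G_n(e^*(t))-G_n(e)-\Cov(G_n(\e),\Delta_n)\,t\qquad\text{and}\qquad\max_i\,n^{-1/2}|h(e_i^*(t))|
\]
tend to $0$ in probability at $e=\e$. By (i), they also do so at $(e,t)=(\te,T_n)$. The vector $\te^*(T_n)$ agrees with $\e$ outside $J_n$, and $\max_i|h(\e_i)|=o_\PP(\sqrt n)$. Hence $G_n(\te^*(T_n))=G_n(\e)+o_\PP(1)$, which gives \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Let $G_n(e)=n^{-1/2}\sum_is(e_i)$. By mutual contiguity, $Q_n(\e)$ is tight under the null hypothesis. So every subsequence has a further subsequence along which $(Q_n(\e),G_n(\e),Z_n)\toD(Q,G,Z)$ under the null hypothesis, with $(G,Z)$ Gaussian and the covariances of $(G_n(\e),Z_n)$ converging. In this proof $Q$ and $Z$ denote these null limits.

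Write $\EE(G\mid Z)=b^\top Z$, so that $\Cov(G,\Delta)=b^\top\Sigma_1$. Let $K_z(\rd x,\rd y)$ be the continuous kernel that Theorem~\ref{thm:null} provides for $(Q_n,G_n)$. By continuity, its second marginal is $\NN(b^\top z,Ps^2-b^\top\Sigma b)$ for every $z\in\mathcal Z$. Put $\mathcal R(z)=\exp(b^\top z-b^\top\Sigma b/2)$ and
\[
K_z^1(\rd x)=\mathcal R(z)^{-1}\int_{y\in\R}e^{y-Ps^2/2}K_z(\rd x,\rd y).
\]
This is a probability kernel. It is weakly continuous, because $e^y$ is uniformly integrable for bounded $z$. By (T1) and (T2), the limit law of $(Q_n(\e),Z_n)$ under $H_{1,n}$ is $K_z^1(\rd x)\,\mathcal R(z)\,\PP(Z\in\rd z)$. This proves conclusion (i), and shows that $K^1$ does not depend on the subsequence.

By (T1) and \eqref{eq:lin}, the log-likelihood ratio equals $G_n(\te)+b^\top\Sigma_1T_n-Ps^2/2+o_\PP(1)$. Theorem~\ref{thm:null} and (T2) now show that, under $H_{1,n}$, the mean of $\phi(Q_n(\te),T_n)$ tends to
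\[
\EE\Big[e^{b^\top\Sigma_1\Lambda}\,\mathcal R(\hat Z)\int\phi(x,\Lambda)K^1_{\hat Z}(\rd x)\Big]=\EE\Big[\mathcal R(Z)\int\phi(x,\Lambda)K^1_{\hat Z}(\rd x)\Big]
\]
for bounded continuous $\phi$. The equality uses $\hat Z=Z-\Sigma_1\Lambda$. This is conclusion (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}\label{sec:proofest}

\noindent\textbf{Part (a).} Let $\Phi(u,t)=\sum_iC_{ni}^\top\psi(Y_i^{B,u},C_{ni}t)$. Choose $R_n\to\infty$ with $R_n\max_i|C_{ni}|\to0$. Differentiating $\EE\psi(g_\vartheta(\e_1),\vartheta)=0$ shows that the mean $\vartheta'$-derivative at $0$ is $-\Gamma$. The weak law of large numbers for weighted sums and dominated convergence give
\[
\partial_t\Phi\toP-\bar\Gamma,\qquad\partial_u\Phi\toP\delta\bar\Gamma,\qquad\text{uniformly on }\{|u|\le2,\ |t|\le R_n\}.
\]
Also $\Phi(0,0)=\bar\Gamma\Lambda_n=O_\PP(1)$. So, with probability tending to one, the map $t\mapsto t+\bar\Gamma^{-1}\Phi(u,t)$ is a contraction of $\{|t|\le R_n\}$ into its interior for all $|u|\le2$. Its fixed point $\tau(u)$ is $C^1$, with $\tau(0)=\Lambda_n+o_\PP(1)$ and $D\tau\toP\delta I_d$ uniformly. Redefine $T_n(y)$ to be the root of the estimating equation in this ball whenever there is exactly one. This changes $T_n(\e)$ with vanishing probability, and (R1) and (R2) then hold with $W=1$.

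\medskip
In the remaining parts the estimators are Lipschitz in $y$, as shown below, and hence differentiable almost everywhere. Each $Y^{B,u}$ has a Lebesgue density. By Fubini's theorem, almost surely $Y^{B,u}$ avoids any given null set for almost every $u$. So the chain rule may be used to compute $D\tau$. We write $\partial_i=\partial/\partial y_i$.

\medskip\noindent\textbf{Part (b).} A monotone equivariant map is $1$-Lipschitz for the maximum norm. Its partial derivatives are nonnegative and sum to $1$. Moreover $\tau'(u)=\sum_{i\in B}\partial_i\hat\mu(Y^{B,u})=\delta W(B,Y^{B,u})$, which gives (R2). Equivariance and Lemma~\ref{lem:shift} with $\pi=1$ give $\Cov(\Lambda,\Delta)=1$. The same lemma with $\pi=\delta$ gives $\tau(u)-\Lambda_n\toP\delta u$ for each $u$. Since $\tau$ is monotone, the convergence is uniform, which is (R1).

\medskip\noindent\textbf{Condition (R1) in parts (c) and (d).} For a set $S$, put
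\[
M_S(t)=\sum_{i\in S}\{\rho(\e_i-x_i^\top t/\sqrt n)-\rho(\e_i)\},\qquad\Psi_S=n^{-1/2}\sum_{i\in S}x_i\rho'(\e_i).
\]
The variable $\rho(\e_1-a)-\rho(\e_1)+a\rho'(\e_1)$ has mean $\Gamma a^2/2+o(a^2)$. It is bounded by $|a|\,|\rho'(\e_1-a)-\rho'(\e_1)|$, so its second moment is $o(a^2)$. By (T5), for a $\pi$-subset $S$,
\[
M_S(t)=-t^\top\Psi_S+\pi\Gamma\,t^\top\Omega t/2+o_\PP(1),\qquad\text{uniformly on compact sets.}
\]
In (d), write $u=(u_1,u_2)$ and $\varsigma=1+u_2/\sqrt n$. In (c), write $u=u_1$ and $\varsigma=1$. At the sample $Y^{B,u}$ and the point $b=t/\sqrt n$, the objective function equals
\[
\sum_{i\in A}\rho(\e_i)+\varsigma^\lambda\sum_{i\in B}\rho(\e_i)+M_A(t)+\varsigma^\lambda M_B((t-u_1)/\varsigma).
\]
Uniformly for $|u|\le2$ and $t$ in compact sets, the sum of the last two terms is within $o_\PP(1)$ of a quadratic function of $t$. That function has Hessian $\Gamma\Omega$ and minimizer $(\Gamma\Omega)^{-1}(\Psi_A+\Psi_B)+\delta u_1$. By convexity, every minimizer of the objective is uniformly within $o_\PP(1)$ of this point. In (d), the minimum value equals the first two terms plus $O_\PP(1)$. Hence, uniformly in $u$,
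\[
\sqrt n\,(\hat\sigma(Y^{B,u})-1)=\frac1{\lambda\kappa\sqrt n}\sum_{i=1}^n(\rho(\e_i)-\kappa)+\delta u_2+o_\PP(1).
\]
This identifies $\Lambda_n$ and proves (R1). The covariance of $Z_n$ converges, because the design contains an intercept and $n^{-1}\mathbf X^\top\mathbf X\to\Omega$.

\medskip\noindent\textbf{Condition (R2) in part (c).} Fix $n$ large enough that $\mathbf X$ has rank $p$. Suppose first that $\rho$ is $C^2$ with $\rho''>0$. Then $D\hat\beta_\rho=(\mathbf X^\top\mathbf D\mathbf X)^{-1}\mathbf X^\top\mathbf D$ for a positive diagonal matrix $\mathbf D$, so that
\[
w_J=\frac{(\det\mathbf X_J)^2\prod_{j\in J}\mathbf D_{jj}}{\det(\mathbf X^\top\mathbf D\mathbf X)}\ge0.
\]
Cramer's rule and the Cauchy--Binet formula give Jacobi's classical identity $D\hat\beta_\rho\,v=\sum_Jw_J\mathbf X_J^{-1}v_J$, with $\sum_Jw_J=1$. The sums run over the $J$ for which $\mathbf X_J$ is invertible. Thus $\hat\beta_\rho$ has Lipschitz constant at most $\max_J\|\mathbf X_J^{-1}\|$, which does not depend on $\rho$.

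For general $\rho$, mollify it and add $\eta x^2$. Let the mollification vanish, and then let $\eta\to0$. For each $y$, the minimizers converge to the minimizer for $\rho$ with the smallest residual sum of squares. So $\hat\beta_\rho$ is Lipschitz, and (T6) shows that $w_J\ge0$ almost everywhere. Equivariance gives $D\hat\beta_\rho\,\mathbf X=I_p$. By Cauchy--Binet, $\sum_Jw_J=1$ and
\[
\det D\tau(u)=\det\sum_{i\in B}\partial_i\hat\beta_\rho(Y^{B,u})\,x_i^\top=\sum_{J\subset B}w_J(Y^{B,u})=\delta^pW(B,Y^{B,u}).
\]
This proves (R2).

\medskip\noindent\textbf{Condition (R2) in part (d).} Now $d=p+1$. The map $\hat\beta$ is Lipschitz by the preceding argument, or directly in the case of the median. The map $\hat\sigma$ is finite and sublinear in $y$, hence Lipschitz. Put $r_i=(y_i-x_i^\top\hat\beta)/\hat\sigma$, $v_i=(x_i,r_i)$ and
\[
\mathcal J(B,y)=\det\sum_{i\in B}\partial_i(\hat\beta,\hat\sigma)(y)\,v_i^\top .
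\]
At $y=Y^{B,u}$ we have $D\tau(u)=\sum_{i\in B}\partial_i(\hat\beta,\hat\sigma)\,(x_i,\e_i)^\top$, and $\varsigma\e_i=\hat\sigma r_i+x_i^\top(\hat\beta-u_1/\sqrt n)$ for $i\in B$. Column operations give $\det D\tau(u)=(\hat\sigma/\varsigma)\,\mathcal J(B,Y^{B,u})$, where $\hat\sigma/\varsigma\toP1$ uniformly in $u$. It therefore suffices to prove that
\begin{equation}\label{eq:J}
0\le\mathcal J\le1\quad\text{almost everywhere},\qquad\mathcal J(B,\e)-\delta^dW(B,\e)\toP0.
\end{equation}
Indeed, contiguity transfers the second statement to each $Y^{B,u}$, and bounded convergence then gives (R2).

\emph{Case $\lambda=1$.} For almost every $y$, no $p+1$ observations can be fitted exactly. A unique minimizer then fits exactly $p$ observations, indexed by a set $J$ with $\mathbf X_J$ invertible. By continuity, $\hat\beta=\mathbf X_J^{-1}y_J$ near $y$. For $i\notin J$ we have $\partial_i\hat\beta=0$ and $\partial_i\hat\sigma=\rho'(r_i)/(n\kappa)$, while $r_i=0$ for $i\in J$. The matrix defining $\mathcal J$ is thus block triangular, and
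\[
\mathcal J=\ind\{J\subset B\}\,\frac1{n\kappa}\sum_{i\in B}\rho(r_i).
\]
The last factor lies in $[0,1]$ and tends to $\delta$ in probability at $y=\e$. This proves \eqref{eq:J}.

For the median with even $n$, let $j_1,j_2$ be the middle indices. Then $\partial_{j_1}\hat\beta=\partial_{j_2}\hat\beta=1/2$, the other derivatives of $\hat\beta$ vanish, and $\partial_i\hat\sigma=\mathrm{sign}(r_i)/(n\kappa)$. Hence
\[
\mathcal J=\frac12\sum_{j\in\{j_1,j_2\}\cap B}\ \frac1{n\kappa}\sum_{i\in B}|r_i-r_j|.
\]
Both middle observations minimize the objective. So each normalized inner sum lies in $[0,1]$ and tends to $\delta$ in probability, and \eqref{eq:J} follows again.

\emph{Case $\lambda>1$.} We first check that almost every $y$ has no zero residual. Every $y$ has the form $(\rho')^{-1}(z)+\mathbf Xb$ with $\mathbf X^\top z=0$, where $(\rho')^{-1}$ acts on each coordinate, and $r_i=0$ exactly when $z_i=0$. For large $n$, no coordinate vector lies in the range of $\mathbf X$. The constraint $z_i=0$ then leaves $n-1$ dimensions for $(z,b)$. Since $(\rho')^{-1}$ is smooth on each set of vectors with a fixed sign pattern, these $y$ form a null set.

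Differentiate the identities $\sum_i\rho'(r_i)x_i=0$ and $\sum_i\rho(r_i)=n\kappa$, and use $r\rho''(r)=(\lambda-1)\rho'(r)$. This gives $\sum_i\rho''(r_i)v_i\,\rd r_i=0$, where $\hat\sigma\,\rd r_i=\rd y_i-v_i^\top\rd(\hat\beta,\hat\sigma)$. Hence
\[
\partial_i(\hat\beta,\hat\sigma)=\mathbf M^{-1}\rho''(r_i)v_i,\qquad\mathbf M=\sum_j\rho''(r_j)v_jv_j^\top .
\]
With $a_i=\rho''(r_i)^{1/2}\mathbf M^{-1/2}v_i$, we have $\sum_ia_ia_i^\top=I_d$ and $\mathcal J=\det\sum_{i\in B}a_ia_i^\top\in[0,1]$. Given $y$, the mean squared Frobenius distance from $\sum_{i\in B}a_ia_i^\top$ to $\delta I_d$ is at most $\sum_i|a_i|^4\le d\max_i|a_i|^2$. So it remains to show that $\max_i|a_i|\toP0$ at $y=\e$.

Take a continuous function $\varphi$ with compact support in $\R\setminus\{0\}$, such that $0\le\varphi\le\rho''$ and $P\varphi>0$. By consistency of $(\hat\beta,\hat\sigma)$, the matrix $n^{-1}\sum_j\varphi(r_j)v_jv_j^\top$ has the same limit as with $\e_j$ in place of $r_j$. That limit is positive definite, because $\Omega$ is positive definite and $P$ has no atoms. So the eigenvalues of $\mathbf M$ exceed $cn$ with probability tending to one, for some $c>0$. On that event,
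\[
|a_i|^2\le Cn^{-1}\big(|r_i|^{\lambda-2}+|r_i|^\lambda\big).
\]
The moment assumption gives $\max_i|r_i|^\lambda=o_\PP(n)$. This settles the case $\lambda\ge2$.

For $1<\lambda<2$, it suffices to show that $n\min_i|r_i|$ is bounded away from $0$ in probability, since then $\max_i|r_i|^{\lambda-2}=O_\PP(n^{2-\lambda})=o_\PP(n)$. Let $\mathcal H_i$ be the event that $b\mapsto\sum_{j\ne i}\rho(\e_j-x_j^\top b)$ is $cn$-strongly convex on the unit ball. It does not depend on $\e_i$. Since $\rho''$ is bounded below on bounded sets, $\PP(\bigcap_i\mathcal H_i)\to1$ for small $c>0$.

Fix $(\e_j)_{j\ne i}$ in $\mathcal H_i$, and consider the values of $\e_i$ for which $|\hat\beta|\le1$ and $|\e_i-x_i^\top\hat\beta|\le\eta/n$. For each such value, the first-order condition bounds the gradient of the function above at $\hat\beta$ by $C(\eta/n)^{\lambda-1}$. By strong convexity, the fits corresponding to two such values differ by $o(1/n)$, uniformly. So these values of $\e_i$ lie in an interval of length $(2\eta+o(1))/n$. The density $f$ is bounded, because $\int|f'|<\infty$. Summing over $i$ gives
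\[
\limsup_{n\to\infty}\PP\big(n\min_i|\e_i-x_i^\top\hat\beta|\le\eta\big)\le2\eta\|f\|_\infty .
\]
This completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:rao}--\ref{cor:donsker}}

\begin{proof}[Proof of Corollary~\ref{cor:rao}]
By \eqref{eq:lin} and efficiency, $U_n$ equals $n^{-1/2}\sum_is(\e_i)$ minus its linear projection on $\Delta_n$, up to $o_\PP(1)$. In both examples, $n^{-1/2}\sum_i\dot\ell(\e_i)$ is a subvector of $\Delta_n$, and $n^{-1/2}\sum_is^*(\e_i)$ is uncorrelated with $\Delta_n$. Hence $U_n=n^{-1/2}\sum_is^*(\e_i)+o_\PP(1)$. By (T1) and (T2), $U_n\toD\NN(\II^*\eta,\II^*)$ under the alternatives.

The last assertion needs proof only in case (d) with $\lambda=1$. Proposition~\ref{prop:subst}(i) gives $\max_i|s(\te_i)|=o_\PP(\sqrt n)$. The zero residuals contribute $p\,s(0)/\sqrt n$. For the median with even $n$, each residual is kept with probability at least $1/2$, so $\PP(\max_i|s(\he_i)|>x)\le2\,\PP(\max_i|s(\te_i)|>x)$. In both situations the terms indexed by $J_n$ are negligible, under the null hypothesis and hence under the alternatives.
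\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
(i) For $k^M=\sum_{j\le M}\nu_jh_j\otimes h_j$, we have
\[
U_n(k^M;\te)=\sum_{j\le M}\nu_j\Big\{\Big(n^{-1/2}\sum_ih_j(\te_i)\Big)^2-n^{-1}\sum_ih_j^2(\te_i)\Big\}.
\]
By Proposition~\ref{prop:subst}(ii), this converges in law to the $M$-th partial sum of the series. The series converges in probability, because $\sum_j\nu_j^2$ and $\sum_j|\Cov(\GG h_j,\Delta)|^2$ are finite. For any $M_n\to\infty$, the variable $U_n(k-k^{M_n};\e)$ tends to $0$ in $L^2$. By Proposition~\ref{prop:subst}(i), $U_n(k-k^{M_n};\te)\toP0$, and the result follows.

(ii) By Theorem~\ref{thm:null}, it suffices to show that $Q$ and $Z$ are independent in every subsequential limit of $(U_n(k_n;\e),Z_n)$. Fix $v\in\R^{2d}$. Truncating and centring $v^\top z_{ni}$ gives functions $a_i$ with $Pa_i=0$, $|a_i|\le\eta_n\to0$ and $\sum_iP(a_i-v^\top z_{ni})^2\to0$. Independently for each $i$, let $\e_i^*=\e_i$ with probability $1-\eta_n$, and otherwise draw $\e_i^*$ from $(1+a_i/\eta_n)\,\rd P$. Then $\e_i^*$ has law $(1+a_i)\,\rd P$. The log-likelihood ratio of the law of $\e^*$ to $P^n$ is $v^\top Z_n-v^\top\Sigma v/2+o_\PP(1)$, so these laws are contiguous.

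Let $d_{ij}=k_n(\e_i^*,\e_j^*)-k_n(\e_i,\e_j)$, and let $\alpha_n\to0$ be the operator norm of $k_n$. Then
\[
\EE d_{ij}^2\le C\eta_n,\qquad\EE[d_{ij}\mid\e_i,\e_i^*]=(k_na_j)(\e_i^*),\qquad|\EE d_{ij}|\le\alpha_n\|a_i\|_2\|a_j\|_2 .
\]
Also $(\sum_i\|a_i\|_2)^2=O(n)$. In the Hoeffding decomposition of $n^{-1}\sum_{i\ne j}d_{ij}$, the constant and linear parts therefore have second moments $O(\alpha_n^2)$, and the quadratic part has second moment $O(\eta_n)$. Hence $U_n(k_n;\e^*)\toD Q$. By (T2),
\[
\EE\big[\phi(Q)e^{v^\top Z-v^\top\Sigma v/2}\big]=\EE\phi(Q)
\]
for all $v$ and all bounded continuous $\phi$. Uniqueness of Laplace transforms gives the independence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:donsker}]
The finite-dimensional distributions converge by \eqref{eq:lin}. Since $\mathcal F$ is Donsker, it is totally bounded for the standard deviation semimetric. Moreover, for every $\eta_n\to0$, the increments of the empirical process of $\e$ over pairs at distance at most $\eta_n$ tend to $0$ uniformly in probability. These increments form a countable family of statistics of order one. By Proposition~\ref{prop:subst}(i), the same holds at $\te$. This is asymptotic equicontinuity, and weak convergence follows.
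\end{proof}

\end{document}
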